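\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[boxed,noline,ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}

\begin{document}
\title{Size- and Gap-Independent Error Estimates for a Safeguarded\\
Augmented Subspace Method in Reduced Hartree--Fock Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze an augmented subspace method for the finite element ground state of the
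reduced Hartree--Fock model with Coulomb interaction, at zero temperature, in a periodic
cell $\Omega$ of any size. One step consists of $O(|\Omega|)$ linear boundary value problems
on the fine mesh and one convex problem on the augmented subspace. In the convex problem,
a safeguard confines the electrostatic potential to a fixed interval. Suppose that the
nuclear charge in unit balls is bounded and that the coarse mesh size $H$ is below a fixed
threshold. When the subproblems are solved exactly, we prove that each step reduces the
error by a factor $CH$, from any initial guess, and that the asymptotic factor is at most
$CH^2$. The threshold and $C$ are independent of the cell, the number of electrons, the fine
mesh size and the spectral gap, which may vanish. The safeguard is inactive after
$O(\log|\Omega|)$ steps. Inexact linear solvers are also covered. Under a stability
assumption and a mesh condition, the first estimate extends to Kohn--Sham models with a
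concave, regularized exchange--correlation energy.
\end{abstract}

\section{Introduction}
Electronic structure calculation is a major source of large eigenvalue problems. These
problems are nonlinear, and two things make their iterative solution slow. The first is a
small gap between the occupied and the unoccupied eigenvalues. In a metal this gap closes as
the sample grows, and the ground state may have fractional occupation numbers. The second is
the long range of the Coulomb force. In a cell of diameter $L$, a small displacement of
charge is amplified by $L^2$ in the potential, an effect known as charge sloshing.

Both difficulties are visible in the convergence theory. The factor obtained in
\cite{LiuWen} for the self-consistent field iteration contains the norm of the Coulomb
operator divided by the gap. The linear convergence of direct minimization in
\cite{Schneider} rests on an ellipticity assumption. Levitt \cite{Levitt} proved that Kerker
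preconditioning removes charge sloshing, locally, for a small defect in a crystal at
positive temperature.

The augmented subspace method comes from the multilevel correction scheme
\cite{LinXie,XuXieZhang} and is related to the two-grid method \cite{XuZhou}. It solves only
linear boundary value problems in the fine space $V_h$. The eigenvalue problem is solved in
the sum of a coarse space $V_H$ and the span of their solutions. Hu, Xie, Xu and Zhao have
developed this approach for the Kohn--Sham equation \cite{HuXieXu,HuXieXu2,HuXieXuZhao}.
Self-consistent solves inside a subspace also appear in \cite{GavinPolizzi,Marzari}.
For linear problems, Dang, Wang, Xie and Zhou \cite{Dang} showed that the convergence factor
is $O(H^2)$, with a constant that contains inverse eigenvalue gaps. Whether the approach
scales to large systems depends on a question that, to our knowledge, has not been answered:
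does one coarse mesh size work for all systems, or must $H$ shrink as the cell grows and the
gap closes?

We prove that one coarse mesh size suffices for a safeguarded version of the method, applied
to the reduced Hartree--Fock model at zero temperature. This is the Kohn--Sham model with a
frozen exchange--correlation potential, the inner problem of \cite{HuXieXu2}, and it
contains both difficulties. Let $\delta_\ell$ be the energy norm distance from the low-lying
finite element orbitals to the $\ell$-th augmented subspace. For $H\le H_0$, exact
subproblem solves and any initial guess, our estimates read
\[
\delta_{\ell+1}\le CH\,\delta_\ell\quad\text{for all }\ell,\qquad
\delta_{\ell+1}\le\big(CH^2+o(1)\big)\,\delta_\ell\quad\text{as }\ell\to\infty .
\]
The error of the computed energy and the squared $L^2$ error of the electric field are at
most $C\delta_\ell^2$. The constants $C$ and $H_0$ depend only on local bounds for the data,
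the polynomial degree and the shape regularity. Point nuclei, graded meshes, vacuum regions,
fractional occupations and non-unique ground states are allowed.

The safeguard restricts the potential in the small problem to a fixed interval. It does not
change the ground states, and it is inactive after $O(\log|\Omega|)$ steps. A step uses
$O(|\Omega|)$ linear solves, a bounded number per electron if the mean density is bounded
below. As in \cite{Dang}, the estimates concern the outer iteration. We do not estimate the
cost of the small problem, and the electrostatic potential is not discretized.

The proof rests on one observation. A slowly varying error $\psi$ in the potential can change
the set of occupied states completely, but it nearly commutes with a Lipschitz spectral
cutoff $F$ of the Hamiltonian. The commutator $[\psi,F]$ is controlled by $\nabla\psi$, which
is exactly what the Coulomb energy controls. If the augmented subspace carries all Ritz
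vectors below a fixed energy, then $\psi$ enters the error recursion only through this
commutator.

The paper is organized as follows. Section 2 introduces the discrete model and proves
uniform estimates for its subspace approximations. The method and the main theorems are in
Section 3. Section 4 treats the Kohn--Sham equation under a stability assumption, and
Section 5 lists what remains open.

\section{Finite element discretization of the reduced Hartree--Fock model}
Let $\Omega=\mathbb R^3/(L_1\mathbb Z\times L_2\mathbb Z\times L_3\mathbb Z)$ with
$L_i\ge4$. Functions on $\Omega$ are real, and are also regarded as periodic functions on
$\mathbb R^3$ and as multiplication operators. We write $(\cdot,\cdot)$ for the inner product
of $L^2(\Omega)$ and $\|\cdot\|_s$ for the norm of $H^s(\Omega)$. For operators, $\|\cdot\|$,
$\|\cdot\|_\HS$ and $\|\cdot\|_\tr$ are the operator, Hilbert--Schmidt and trace norms.
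Also $[X,Y]=XY-YX$ and $(u\otimes u)w=(u,w)u$.

The data are a nuclear density $m$ and an external potential $v$. We assume that
$N=\int_\Omega m$ is a positive integer and that, for some $M\ge1$,
\begin{equation}\label{data}
0\le m\le M,\qquad \|vu\|_0\le M\|u\|_1\quad\forall u\in H^1(\Omega).
\end{equation}
This covers point nuclei whose total charge in each unit ball is bounded. Indeed, spread each
nucleus uniformly over a unit ball to obtain $m$, and put the difference of the potentials
into $v$. Each nucleus then contributes to $v$ only in that ball, and Hardy's inequality
gives \eqref{data}. The form $a(u,w)=(\nabla u,\nabla w)+(vu,w)$ satisfies
\begin{equation}\label{garding}
a(u,u)\ge\tfrac12\|u\|_1^2-c_0\|u\|_0^2,\qquad c_0=1+M^2/2 .
\end{equation}

Let $\mathcal T_H$ be a conforming, shape-regular tetrahedral mesh of $\Omega$ with maximal
diameter $H$. Let $\mathcal T_h$ be a conforming, shape-regular refinement with maximal
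diameter $h$. Neither mesh has to be quasi-uniform. Let $V_H\subset V_h$ be the Lagrange
spaces of degrees $1$ and $p$ on these meshes, and let $I_h$ be the nodal interpolation onto
$V_h$.

The positive constants $C$, $c$ and $H_0\le1$ depend only on $M$, $p$ and the shape
regularity. \emph{We assume $H\le H_0$ throughout}, and decrease $H_0$ finitely many times.
In particular $\dim V_H\ge cH^{-3}|\Omega|\ge N$.

For a subspace $S$ with $V_H\subset S\subset V_h$, let $\D(S)$ be the compact convex set of
density matrices
\[
\gamma=\sum_jn_j\,u_j\otimes u_j,\qquad u_j\in S\ \text{orthonormal in }L^2(\Omega),\qquad
0\le n_j\le1,\qquad\sum_jn_j=N .
\]
The density of $\gamma$ is $\rho_\gamma=\sum_jn_ju_j^2$. In suitable units, its reduced
Hartree--Fock energy (cf.\ \cite{CLL}) is
\begin{equation}\label{energy}
\E(\gamma)=\sum_jn_ja(u_j,u_j)
+\max_{\phi\in H^1(\Omega)}\Big\{(\rho_\gamma-m,\phi)-\tfrac12\|\nabla\phi\|_0^2\Big\}.
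\end{equation}
The maximum is the Coulomb energy and is attained when $-\Delta\phi=\rho_\gamma-m$.

A \emph{ground state} is a minimizer $\bar\gamma$ of $\E$ over $\D(V_h)$, and $\bar\E$
denotes the minimum. The Coulomb energy is strictly convex in the density, so all ground
states have the same density $\bar\rho$. Consider
\begin{equation}\label{scf}
-\Delta\bar\phi=\bar\rho-m,\qquad
a(\bar u_j,w)+(\bar\phi\bar u_j,w)=\lambda_j(\bar u_j,w)\quad\forall w\in V_h,
\end{equation}
with $\lambda_1\le\lambda_2\le\cdots$. We fix the additive constant in $\bar\phi$ by
$\lambda_N=0$. By first order optimality, every ground state can be written as
$\bar\gamma=\sum_jn_j\bar u_j\otimes\bar u_j$ in a suitable orthonormal eigenbasis, with
$n_j=1$ for $\lambda_j<0$ and $n_j=0$ for $\lambda_j>0$. Nothing is assumed about
$\lambda_{N+1}-\lambda_N$.

We first bound $\bar\phi$, in order to choose the safeguard. The last part of the proof is
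modelled on Solovej's argument for the Thomas--Fermi--von Weizs\"acker model
\cite{Solovej}; see also \cite{NazarOrtner}.

\begin{lemma}\label{lem:bound}
We have $\|\bar\phi\|_{L^\infty}\le K_0$, where $K_0$ depends only on $M$, $p$ and the shape
regularity.
\end{lemma}
\begin{proof}
Put $t=-\min\bar\phi$ and $W=\bar\phi+t\ge0$. Write $\langle W\rangle_X$ for the mean of $W$
over $X$. For every ball $B_r(y)\subset\mathbb R^3$, Green's formula gives
\begin{equation}\label{green}
W(y)=\langle W\rangle_{\partial B_r(y)}+\int_{B_r(y)}G_r(x-y)(\bar\rho-m)\,dx,\qquad
G_r(x)=\frac1{4\pi}\Big(\frac1{|x|}-\frac1r\Big).
\end{equation}
Since $\int_{B_r}G_r=r^2/6$ and $G_{2r}\ge1/(8\pi r)$ on $B_r$, it follows that
\begin{equation}\label{mean}
\langle W\rangle_{B_r(y)}\le W(y)+Mr^2,\qquad
\int_{B_r(y)}\bar\rho\le8\pi r\big(W(y)+Mr^2\big).
\end{equation}

\emph{Step 1: a bound for $t$.} Let $W(x_0)=0$ and $n=\lceil16\pi M\rceil$. Take $n$ fixed
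smooth bumps with disjoint compact supports in the unit ball, translate them to $x_0$,
interpolate and normalize. For $H\le H_0$ we obtain orthonormal
$\chi_1,\dots,\chi_n\in V_H$, supported in $B_1(x_0)$, with
$\|\chi_i\|_{W^{1,\infty}}\le C$. By \eqref{mean},
$a(\chi_i,\chi_i)+(W\chi_i,\chi_i)+c_0\le C$.

By \eqref{garding}, all the numbers $\lambda_j+t+c_0$ are nonnegative, and in particular
$t+c_0\ge0$. Moreover $(t+c_0)(1-n_j)\le\lambda_j+t+c_0$ for every $j$. Expanding $\chi_i$ in
the eigenbasis, we find $(t+c_0)\big(1-(\bar\gamma\chi_i,\chi_i)\big)\le C$. Bessel's
inequality and \eqref{mean} give
\[
\sum_{i=1}^n(\bar\gamma\chi_i,\chi_i)\le\int_{B_1(x_0)}\bar\rho\le8\pi M\le n/2 .
\]
Thus $(\bar\gamma\chi_i,\chi_i)\le1/2$ for some $i$, and $|t|\le C$.

\emph{Step 2: a weighted estimate.} Let $\zeta(x)=\exp(-\sqrt{1+|x|^2})$, and let $\omega$ be
the periodization of $\zeta(\cdot-y)$. Its derivatives up to order $p+1$ are bounded by
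$C\omega$. Take $u=\bar u_j$ with $\lambda_j\le0$, and set
\[
X=\int_\Omega\omega\big(|\nabla u|^2+(W+1)u^2\big),\qquad Y=\int_\Omega\omega u^2,\qquad
w=I_h(\omega u),\qquad z=\omega u-w .
\]
On each $\tau\in\mathcal T_h$, interpolation and inverse estimates give the usual
superapproximation bounds (cf.\ \cite{NitscheSchatz})
\[
\|z\|_{H^1(\tau)}\le Ch\,(\min_\tau\omega)\|u\|_{H^1(\tau)},\qquad
\|z\|_{L^\infty(\tau)}\le Ch\,(\min_\tau\omega)\|u\|_{L^\infty(\tau)} .
\]
We have $|\tau|\|u\|_{L^\infty(\tau)}^2\le C\|u\|_{L^2(\tau)}^2$, and
$\langle W\rangle_\tau\le C(\min_\tau W+1)$ by \eqref{mean}. Hence
\[
|(\nabla u,\nabla z)|+|((W+1)u,z)|\le ChX,\qquad \|\omega^{-1/2}w\|_0\le CY^{1/2}.
\]
Also $|(vu,w)|\le M\|\omega^{1/2}u\|_1\|\omega^{-1/2}w\|_0\le C(XY)^{1/2}$. Equation
\eqref{scf} reads
\[
(\nabla u,\nabla w)+((W+1)u,w)=(\lambda_j+t+1)(u,w)-(vu,w),
\]
and $|\lambda_j+t+1|\le C$ by Step 1. Therefore $X\le ChX+C(XY)^{1/2}$, so that $X\le CY$ for
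$h\le H_0$. Put $\kappa=\sum_jn_j|\nabla\bar u_j|^2$. Summing with the weights $n_j$, we
obtain the following inequality between convolutions on $\mathbb R^3$:
\begin{equation}\label{agmon}
\zeta*\big(\kappa+W\bar\rho\big)\le C_1\,\zeta*\bar\rho .
\end{equation}

\emph{Step 3: a bound for $W$.} Put $R=\zeta*\bar\rho>0$ and $U=\zeta*W\ge0$. Then
$\Delta U\ge-R$. With $s=\sqrt{1+|x|^2}$ we have
\[
\Delta\zeta=(1-2s^{-1}-s^{-2}-s^{-3})\zeta\ge\tfrac12\zeta-4\zeta1_{B_5(0)} .
\]
If $W\ge16C_1$ on $B_5(y)$, then \eqref{agmon} gives $\Delta R(y)\ge R(y)/4$, and so
$\Delta(U+8R)(y)>0$. This is impossible at a maximum point $y$ of the smooth periodic
function $U+8R$. Hence $W<16C_1$ at some point within distance $5$ of that maximum point.
We apply \eqref{mean} there, for all radii. Since $\zeta$ decays exponentially, we get
$\max(U+8R)\le C$.

With \eqref{agmon}, this shows that $\int_B(W+\bar\rho+\kappa)\le C$ for every unit ball $B$.
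The Sobolev inequality gives
$\|\bar\rho\|_{L^2(B)}\le\sum_jn_j\|\bar u_j\|_{L^4(B)}^2\le C$. Averaging \eqref{green} over
$0<r<1$ with the weight $3r^2$, we conclude that
$W(y)\le\langle W\rangle_{B_1(y)}+\|G_1\|_{L^2(B_1)}\|\bar\rho\|_{L^2(B_1(y))}\le C$
for all $y$.
\end{proof}

From now on we fix
\[
K=\max\{K_0+1,M\},\qquad\sigma=3K+c_0 .
\]
A larger $K$ is also admissible, and the constants then depend on it. For a potential
$\varphi$ with $\|\varphi\|_{L^\infty}\le2K$, put
$a_\varphi(u,w)=a(u,w)+((\varphi+\sigma)u,w)$. Then
$\frac12\|u\|_1^2\le a_\varphi(u,u)\le C\|u\|_1^2$. By the min--max principle and comparison
with $1-\Delta$,
\begin{equation}\label{count}
\text{$a_\varphi$ has at most $C|\Omega|$ Ritz values below $4\sigma$ on any subspace.}
\end{equation}
Define $T_\varphi:L^2(\Omega)\to V_h$ by $a_\varphi(T_\varphi g,w)=(g,w)$ for all $w\in V_h$.
Let $P_S^\varphi$ be the $a_\varphi$-orthogonal projection onto $S$. For
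$V_H\subset S\subset V_h$ and $u\in V_h$,
\begin{equation}\label{approx}
\|(I-P_S^\varphi)T_\varphi g\|_1\le CH\|g\|_0,\qquad
\|(I-P_S^\varphi)u\|_0\le CH\|(I-P_S^\varphi)u\|_1 .
\end{equation}
Indeed, the solution $z$ of the continuous problem satisfies
$\|z\|_1+\|\Delta z\|_0\le C\|g\|_0$ by \eqref{data}, and so $\|z\|_2\le C\|g\|_0$ by Fourier
series. Both $T_\varphi g$ and $P_S^\varphi T_\varphi g$ are Galerkin approximations of $z$
in spaces containing $V_H$. This gives the first estimate, and the second follows by duality.

For $\varphi=\bar\phi$ we simply write $T$ and $P_S$. Put $\nu_j=\lambda_j+\sigma\ge1/2$ and
$f(\lambda)=\min\{1,\max\{0,1-\lambda\}\}$, and define
\[
A=\sum_j\nu_j\,\bar u_j\otimes\bar u_j,\qquad F=\sum_jf(\lambda_j)\,\bar u_j\otimes\bar u_j .
\]
For $X:L^2(\Omega)\to V_h$ let $\|X\|_A=\|A^{1/2}X\|_\HS$. This is uniformly equivalent to the
Hilbert--Schmidt norm of $X$ as a map into $H^1(\Omega)$. We measure the error of a subspace by
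\begin{equation}\label{delta}
\delta(S)=\|(I-P_S)F\|_A
=\Big(\sum_jf(\lambda_j)^2\min_{w\in S}a_{\bar\phi}(\bar u_j-w,\bar u_j-w)\Big)^{1/2}.
\end{equation}
All occupied orbitals have weight one in this sum. From $F=TAF$, \eqref{count} and
\eqref{approx}, we get
\begin{equation}\label{initial}
\delta(S)^2\le CH^2|\Omega|\qquad\text{whenever }V_H\subset S\subset V_h .
\end{equation}

The next lemma is the reason why the size of the cell does not enter our estimates.

\begin{lemma}\label{lem:comm}
For all $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$ we have
$\|[\psi,F]\|_\HS\le C\|\nabla\psi\|_0$.
\end{lemma}
\begin{proof}
We have $F=\tilde f(T)$, where $\tilde f(s)=f(1/s-\sigma)$ and $\tilde f(0)=0$. The function
$\tilde f$ has Lipschitz constant $(\sigma+1)^2$. Take an orthonormal eigenbasis of $T$ in
$L^2(\Omega)$, with eigenvalues $s_i$. In this basis $[\psi,\tilde f(T)]$ has the entries
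$(\tilde f(s_j)-\tilde f(s_i))\psi_{ij}$. Thus
$\|[\psi,F]\|_\HS\le(\sigma+1)^2\|[\psi,T]\|_\HS$, and it suffices to estimate $[\psi,T]$.

Divide $\Omega$ into congruent boxes $Q_i$ with edge lengths in $[1,2]$. Let $d_{ij}$ be the
least number of faces crossed in going from $Q_i$ to $Q_j$. For $z\in H^1(Q_j)$, let
$u\in V_h$ solve $a_{\bar\phi}(u,w)=(z,w)_{H^1(Q_j)}$ for all $w\in V_h$, and set
$T_{ij}z=u|_{Q_i}$. We claim that
\begin{equation}\label{decay}
\|T_{ij}\|_{H^1(Q_j)\to H^1(Q_i)}\le Ce^{-cd_{ij}} .
\end{equation}
We use a cutoff argument as in \cite{MalqvistPeterseim}. Let
$\Omega_r=\{x:\dist(x,Q_j)>r\}$ and $e(r)=\|u\|_{H^1(\Omega_r)}^2$. For $r\ge1$, take a
$1$-Lipschitz function $\chi$ with values in $[0,1]$ that vanishes outside $\Omega_{r+1}$ and
equals $1$ on $\Omega_{r+2}$. Since $h\le1$, the function $w=I_h(\chi u)$ vanishes outside
$\Omega_r$ and equals $u$ on $\Omega_{r+3}$. It satisfies
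$\|w\|_{H^1(\tau)}\le C\|u\|_{H^1(\tau)}$ on each element. As $a_{\bar\phi}(u,w)=0$,
assumption \eqref{data} gives
\[
\tfrac12\|w\|_1^2\le a_{\bar\phi}(w-u,w)
\le C\|w-u\|_{H^1(\Omega_r\setminus\Omega_{r+3})}\|w\|_1 .
\]
Hence $e(r+4)\le C\big(e(r-1)-e(r+4)\big)$. Iterating this and using
$\|u\|_1\le2\|z\|_{H^1(Q_j)}$ proves \eqref{decay}.

For bounded $g$, let $J_{i,g}:H^1(Q_i)\to L^2(Q_i)$ be multiplication by $g$. The
Kato--Seiler--Simon inequality \cite[Theorem 4.1]{Simon} states that the Schatten $4$-norm of
$g(x)k(-{\rm i}\nabla)$ on $L^2(\mathbb R^3)$ is at most
$(2\pi)^{-3/4}\|g\|_{L^4}\|k\|_{L^4}$. We take $k(\xi)=(1+|\xi|^2)^{-1/2}$ and use an
extension operator from $H^1(Q_i)$ to $H^1(\mathbb R^3)$. It follows that $J_{i,g}$ has
Schatten $4$-norm at most $C\|g\|_{L^4(Q_i)}$.

Let $\psi_j$ be the mean of $\psi$ on $Q_j$. Then
\[
1_{Q_i}[\psi,T]1_{Q_j}=J_{i,\psi-\psi_j}T_{ij}J_{j,1}^*-J_{i,1}T_{ij}J_{j,\psi-\psi_j}^* .
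\]
We apply H\"older's inequality for Schatten norms, and then the Sobolev--Poincar\'e
inequality along a shortest chain of boxes:
\[
\|1_{Q_i}[\psi,T]1_{Q_j}\|_\HS^2
\le Ce^{-2cd_{ij}}\|\psi-\psi_j\|_{L^4(Q_i\cup Q_j)}^2
\le Ce^{-2cd_{ij}}(1+d_{ij})\sum_{l:\,d_{lj}\le d_{ij}}\|\nabla\psi\|_{L^2(Q_l)}^2 .
\]
At most $(2d+1)^3$ boxes lie within $d$ crossings of a given one. Summing over $i$ and $j$
yields
$\|[\psi,T]\|_\HS^2\le C\sum_{d\ge0}(2d+1)^7e^{-2cd}\|\nabla\psi\|_0^2\le C\|\nabla\psi\|_0^2$.
\end{proof}

We now introduce the safeguard. Let $\Phi_K=\{\phi\in H^1(\Omega):|\phi|\le K\}$ and
\begin{equation}\label{energyK}
\E_K(\gamma)=\sum_jn_ja(u_j,u_j)
+\max_{\phi\in\Phi_K}\Big\{(\rho_\gamma-m,\phi)-\tfrac12\|\nabla\phi\|_0^2\Big\}.
\end{equation}
This functional is convex and continuous, and $\E_K\le\E$. We denote a maximizer by
$\phi_\gamma$. It is unique up to a constant. By strong concavity in $\nabla\phi$, freezing
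$\phi=\phi_\gamma$ changes $\E_K(\gamma')$ only by a term that is quadratically small in
$\gamma'-\gamma$. Hence a minimizer $\gamma$ of $\E_K$ over $\D(S)$ also minimizes the linear
functional $\sum_jn_ja_{\phi_\gamma}(u_j,u_j)$ over $\D(S)$.

Substituting $\phi=\bar\phi+\psi$ in \eqref{energyK} and using \eqref{scf}, we obtain
\begin{equation}\label{expansion}
\E_K(\gamma)-\bar\E=\Tr A(\gamma-\bar\gamma)
+\max_{\bar\phi+\psi\in\Phi_K}\Big\{(\rho_\gamma-\bar\rho,\psi)-\tfrac12\|\nabla\psi\|_0^2\Big\}
\qquad\forall\gamma\in\D(V_h).
\end{equation}
The first term is nonnegative, because $\bar\gamma$ fills the lowest eigenvalues. The maximum
is attained at $\psi_\gamma=\phi_\gamma-\bar\phi$. Comparing with $s\psi_\gamma$ and letting
$s\uparrow1$, we get
\begin{equation}\label{lower}
\|\nabla\psi_\gamma\|_0^2\le(\rho_\gamma-\bar\rho,\psi_\gamma),\qquad\text{and hence}\qquad
\tfrac12\|\nabla\psi_\gamma\|_0^2\le\E_K(\gamma)-\bar\E .
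\end{equation}
In particular, the minimum of $\E_K$ over $\D(V_h)$ is $\bar\E$. All $\psi\in H^1(\Omega)$
with $|\psi|\le1$ are admissible in \eqref{expansion}, so every minimizer has density
$\bar\rho$ and is a ground state.

\begin{theorem}\label{thm:quasi}
Let $V_H\subset S\subset V_h$ and let $\bar\gamma$ be a ground state. There is
$\tilde\gamma\in\D(S)$ such that
\begin{equation}\label{trial}
\E_K(\tilde\gamma)-\bar\E\le C\delta(S)^2,\qquad
\|\tilde\gamma-\bar\gamma\|\le CH\min\{H,\delta(S)\}.
\end{equation}
Consequently, every minimizer $\gamma$ of $\E_K$ over $\D(S)$ satisfies
\begin{equation}\label{quasi}
\tfrac12\|\nabla(\phi_\gamma-\bar\phi)\|_0^2\le\E_K(\gamma)-\bar\E\le C\delta(S)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Write $\delta=\delta(S)$. Let $J$ be the inclusion of $E_0=\spn\{\bar u_j:\lambda_j\le0\}$
into $L^2(\Omega)$, and let $Z=(I-P_S)J$. Since $J=FJ=TAJ$ and $\|AJ\|\le\sigma$, estimate
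\eqref{approx} gives
\begin{equation}\label{Z}
\|Z\|_\HS\le CH\delta,\qquad\|Z\|\le CH\min\{H,\delta\}.
\end{equation}
The low energy part of $Z$ is of second order in $\delta$. Indeed, put $Y=A^{1/2}(I-P_S)F$.
Galerkin orthogonality gives $FA(I-P_S)F=Y^*Y$, so that $FZ=TY^*YJ$. Hence
\begin{equation}\label{FZ}
\|FZ\|_\tr\le2\delta^2 .
\end{equation}

Consider the Gram operator $\Gamma=(J-Z)^*(J-Z)=I-J^*Z-Z^*J+Z^*Z$ on $E_0$. For $H\le H_0$ we
have $\|\Gamma-I\|\le3\|Z\|\le1/2$. Since $J^*Z=J^*FZ$, we also have
$\|\Gamma-I\|_\tr\le C\delta^2$. Thus $\|\Gamma^{-1/2}-I\|\le C\|Z\|$, and for every operator
$X$ on $E_0$,
\begin{equation}\label{gram}
\|\Gamma^{-1/2}X\Gamma^{-1/2}-X\|_\tr\le C\|X\|\delta^2 .
\end{equation}
The map $U=(J-Z)\Gamma^{-1/2}$ is an isometry from $E_0$ into $S$. With
$\gamma_0=J^*\bar\gamma J$, set $\tilde\gamma=U\gamma_0U^*\in\D(S)$. Then
$\|\tilde\gamma-\bar\gamma\|\le2\|U-J\|\le C\|Z\|$, which is the second estimate in
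\eqref{trial}.

The projection $P_S$ does not increase the energy norm, so
$U^*AU\le\Gamma^{-1/2}J^*AJ\Gamma^{-1/2}$. From \eqref{gram} and $0\le\gamma_0\le I$ we get
$\Tr A(\tilde\gamma-\bar\gamma)\le C\delta^2$.

Next let $\bar\phi+\psi\in\Phi_K$, so that $|\psi|\le2K$. By \eqref{Z} and \eqref{gram},
\[
(\rho_{\tilde\gamma}-\bar\rho,\psi)=\Tr\gamma_0(U^*\psi U-J^*\psi J)
\le2\|J^*\psi Z\|_\tr+C\delta^2 .
\]
Now $J^*\psi Z=J^*F\psi Z=J^*\psi FZ-J^*[\psi,F]Z$. Lemma \ref{lem:comm}, \eqref{Z} and
\eqref{FZ} therefore give
\[
(\rho_{\tilde\gamma}-\bar\rho,\psi)-\tfrac12\|\nabla\psi\|_0^2
\le C\delta^2+CH\delta\|\nabla\psi\|_0-\tfrac12\|\nabla\psi\|_0^2\le C\delta^2 .
\]
Inserting both bounds in \eqref{expansion} proves \eqref{trial}. Then \eqref{quasi} follows
from \eqref{lower}.
\end{proof}

\section{Safeguarded augmented subspace method and its error estimates}
The method is defined in Algorithm \ref{alg}. It has the structure of
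\cite[Algorithm 1]{Dang}, with two differences. The problem on the augmented subspace is the
minimization of $\E_K$, and all Ritz vectors below a fixed energy are updated, whether or not
they are occupied.

\begin{algorithm}[hbt!]
\caption{Safeguarded augmented subspace method}\label{alg}
Choose any space with $V_H\subset V_{H,h}^{(1)}\subset V_h$, for example $V_H$.
For $\ell=1,2,\dots$:
\begin{enumerate}
\item Find a minimizer $\gamma^{(\ell)}$ of $\E_K$ over $\D(V_{H,h}^{(\ell)})$, and put
$\varphi=\phi^{(\ell)}:=\phi_{\gamma^{(\ell)}}$.
\item Find all $L^2$-orthonormal Ritz pairs $(\mu_j,w_j)$, $j=1,\dots,k$, with $\mu_j<4\sigma$:
\[
w_j\in V_{H,h}^{(\ell)},\qquad a_\varphi(w_j,z)=\mu_j(w_j,z)\quad\forall z\in V_{H,h}^{(\ell)} .
\]
\item For $j=1,\dots,k$, compute an approximation $\widetilde w_j$ of the solution
$\widehat w_j\in V_h$ of
\[
a_\varphi(\widehat w_j,z)=\mu_j(w_j,z)\quad\forall z\in V_h .
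\]
\item Put $V_{H,h}^{(\ell+1)}=V_H+\spn\{\widetilde w_1,\dots,\widetilde w_k\}$.
\end{enumerate}
\end{algorithm}

By \eqref{count} we have $k\le C|\Omega|$, so the new subspace has dimension at most
$\dim V_H+C|\Omega|$. The problems in Step 3 are symmetric positive definite and independent
of each other. We assume that they are treated by one linear iteration, for example a fixed
number of multigrid cycles, started from $w_j$. That is,
\begin{equation}\label{solver}
\widehat w_j-\widetilde w_j=\Theta(\widehat w_j-w_j),\qquad j=1,\dots,k,
\end{equation}
where the linear map $\Theta:V_h\to V_h$ is independent of $j$ and has $a_\varphi$-norm at most
$\theta\le1$. Exact solves correspond to $\theta=0$.

We first estimate Steps 2--4 for an arbitrary bounded potential.

\begin{lemma}\label{lem:step}
Let $V_H\subset S\subset V_h$, $\|\varphi\|_{L^\infty}\le2K$ and $\psi=\varphi-\bar\phi$. Let
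$S'$ be produced from $S$ by Steps 2--4 with the potential $\varphi$. Then
\begin{equation}\label{step}
\delta(S')\le C(H^2+\theta)\,\delta(S)+CH\|[\psi,F]\|_\HS .
\end{equation}
\end{lemma}
\begin{proof}
For $g\in L^2(\Omega)$ and $z\in V_h$ we have $a_\varphi(Fg,z)=((A+\psi)Fg,z)$. Hence
\begin{equation}\label{invariance}
F=T_\varphi X,\qquad X=(A+\psi)F=FB+[\psi,F],\qquad
B=\psi+\sum_{\lambda_j<1}\nu_j\,\bar u_j\otimes\bar u_j .
\end{equation}
Here $\|B\|\le3K+\sigma+1\le2\sigma$.

Let $P=P_S^\varphi$, and let $\pi$ be the $L^2$-orthogonal projection onto
$\spn\{w_1,\dots,w_k\}$. The operator $PT_\varphi$ equals $\sum_j\mu_j^{-1}w_j\otimes w_j$,
where the sum runs over all Ritz pairs in $S$. So it commutes with $\pi$, and
$\|(I-\pi)PT_\varphi\|\le1/(4\sigma)$. Put $\xi=\|(I-\pi)X\|_\HS$. From
\[
(I-\pi)F=(I-\pi)(I-P)F+(I-\pi)PT_\varphi(I-\pi)X,
\]
the estimate \eqref{approx} and the equivalence of the energy norms, we get
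$\|(I-\pi)F\|_\HS\le CH\delta(S)+\xi/(4\sigma)$. On the other hand, \eqref{invariance} gives
$\xi\le2\sigma\|(I-\pi)F\|_\HS+\|[\psi,F]\|_\HS$. These two inequalities imply
\begin{equation}\label{xi}
\xi\le CH\delta(S)+2\|[\psi,F]\|_\HS .
\end{equation}

Since $T_\varphi w_j=\widehat w_j/\mu_j$ and $PT_\varphi w_j=w_j/\mu_j$, assumption
\eqref{solver} shows that
\[
F'=\big(I-\Theta(I-P)\big)T_\varphi\pi X+P_{V_H}^\varphi T_\varphi(I-\pi)X
\]
has its range in $S'$. Using $T_\varphi\pi X=F-T_\varphi(I-\pi)X$, we find
\[
F-F'=(I-P_{V_H}^\varphi)T_\varphi(I-\pi)X+\Theta(I-P)F-\Theta(I-P)T_\varphi(I-\pi)X .
\]
By \eqref{approx}, $\delta(S')\le\|F-F'\|_A\le CH\xi+C\theta\delta(S)$. Now \eqref{xi} gives
\eqref{step}.
\end{proof}

\begin{remark}
For $\psi=0$ and $\theta=0$, Lemma \ref{lem:step} is a Hilbert--Schmidt version of
\cite[Theorem 3.1]{Dang}. The two factors $H$ come from the same double use of
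\eqref{approx} as in that paper. The new point is \eqref{invariance}, where the large part of
$\psi$ is moved to the right of $F$ and so does not change the range. Treating $\psi F$ as a
perturbation instead would require Poincar\'e's inequality on $\Omega$, and would cost a
factor of the diameter of the cell.
\end{remark}

We can now prove the main result. Write $\delta_\ell=\delta(V_{H,h}^{(\ell)})$.

\begin{theorem}\label{thm:main}
Assume \eqref{data} and \eqref{solver}. There are constants $H_0$, $C_*$ and $C$, depending
only on $M$, $p$ and the shape regularity, with the following property. Let $H\le H_0$ and
$q=C_*(H+\theta)$. Then, for every initial space and all $\ell\ge1$, Algorithm \ref{alg}
satisfies
\begin{gather}
\delta_{\ell+1}\le q\,\delta_\ell,\label{main1}\\
\tfrac12\|\nabla(\phi^{(\ell)}-\bar\phi)\|_0^2\le\E_K(\gamma^{(\ell)})-\bar\E
\le C\delta_\ell^2\le Cq^{2(\ell-1)}H^2|\Omega| .\label{main2}
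\end{gather}
\end{theorem}
\begin{proof}
Let $\psi=\phi^{(\ell)}-\bar\phi$. Lemmas \ref{lem:step} and \ref{lem:comm} give
\begin{equation}\label{recursion}
\delta_{\ell+1}\le C(H^2+\theta)\delta_\ell+CH\|\nabla\psi\|_0 ,
\end{equation}
and Theorem \ref{thm:quasi} gives $\|\nabla\psi\|_0\le C\delta_\ell$. This proves
\eqref{main1}. Estimate \eqref{main2} follows from \eqref{quasi}, \eqref{main1} and
\eqref{initial}.
\end{proof}

\begin{remark}
If $q\le1/2$, the error of the computed energy $\E_K(\gamma^{(\ell)})$ per unit volume is
below $\varepsilon$ after $O(\log(1/\varepsilon))$ steps, uniformly over all systems that
satisfy \eqref{data}. If Step 1 misses the minimum by $\varepsilon_\ell$, then \eqref{lower},
\eqref{trial} and \eqref{recursion} give
$\delta_{\ell+1}\le q\delta_\ell+CH\sqrt{\varepsilon_\ell}$.
\end{remark}

The safeguard is needed only in an initial phase.

\begin{corollary}\label{cor:inactive}
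In the setting of Theorem \ref{thm:main}, let $q\le1/2$ and $\ell\ge C\log|\Omega|$. Then
$-\Delta\phi^{(\ell)}=\rho_{\gamma^{(\ell)}}-m$ and
$\E(\gamma^{(\ell)})=\E_K(\gamma^{(\ell)})$. Moreover, $\E$ and $\E_K$ have the same
minimizers over $\D(V_{H,h}^{(\ell)})$.
\end{corollary}
\begin{proof}
Let $\gamma\in\D(V_h)$ satisfy $\varepsilon:=\E_K(\gamma)-\bar\E\le1$. By \eqref{expansion},
$\Tr A\gamma\le\sigma N+1\le C|\Omega|$. The Sobolev inequality gives
$\|\rho_\gamma\|_0\le C\Tr A\gamma\le C|\Omega|$, and the same bound holds for $\bar\rho$.

Let $\chi$ be the mean-free solution of $-\Delta\chi=\rho_\gamma-\bar\rho$, and let
$s=\|\chi\|_{L^\infty}$. Since $L_i\le|\Omega|$, we have
$\|\chi\|_1\le C|\Omega|\|\nabla\chi\|_0$ and $\|\chi\|_2\le C|\Omega|^3$. Agmon's inequality
on the boxes $Q_i$ yields
\[
s^2\le C\|\chi\|_1\|\chi\|_2\le C|\Omega|^4\|\nabla\chi\|_0 .
\]
If $s>1$, we take $\psi=\chi/s$ in \eqref{expansion} and obtain
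$\varepsilon\ge\|\nabla\chi\|_0^2/(2s)\ge c|\Omega|^{-8}$. By \eqref{main2}, this is
impossible for any minimizer in Step 1 once $\ell\ge C\log|\Omega|$. Hence $s\le1$, and the
unconstrained maximizer $\bar\phi+\chi$ belongs to $\Phi_K$. This proves the first two
claims. The last one follows from $\E_K\le\E$.
\end{proof}

Finally, we show that the second order factor of the linear theory is recovered
asymptotically. No gap and no uniqueness of the ground state are needed here either.

\begin{theorem}\label{thm:second}
In the setting of Theorem \ref{thm:main}, let $q\le1/2$. Then
\[
\delta_{\ell+1}\le\big(C(H^2+\theta)+o(1)\big)\,\delta_\ell\qquad\text{as }\ell\to\infty .
\]
The constant $C$ depends only on $M$, $p$ and the shape regularity. The term $o(1)$ may depend
on the system and the meshes.
\end{theorem}
\begin{proof}
Write $S=V_{H,h}^{(\ell)}$, $\delta=\delta_\ell$ and $\gamma=\gamma^{(\ell)}$. Let $\psi$ be
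$\phi^{(\ell)}-\bar\phi$ minus its mean. By \eqref{recursion}, it suffices to prove
\begin{equation}\label{goal}
\|\nabla\psi\|_0\le CH\delta+o(\delta).
\end{equation}
In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on the system and the meshes, but not on
the choice of the eigenbasis. All norms on $V_h$ are equivalent in this sense, and
$\|\psi\|_0=O(\delta)$ by \eqref{main2}. By Corollary \ref{cor:inactive},
$\E(\gamma)\to\bar\E$. By compactness there is a ground state
$\bar\gamma=\sum_in_i\bar u_i\otimes\bar u_i$, depending on $\ell$, with
$\gamma-\bar\gamma=o(1)$.

\emph{Step 1: Ritz vectors for the exact potential.} Let $n$ be the number of eigenvalues
$\lambda_i<1$. For $i,i'\le n$, definition \eqref{delta} and Galerkin orthogonality give
\begin{equation}\label{zi}
z_i:=(I-P_S)\bar u_i=O(\delta),\qquad
(z_i,\bar u_{i'})=\nu_{i'}^{-1}a_{\bar\phi}(z_i,z_{i'})=O(\delta^2).
\end{equation}
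So the vectors $P_S\bar u_i$, $i\le n$, are orthonormal up to $O(\delta^2)$. Let $(\mu_j,w_j)$
now denote all Ritz pairs of $a_{\bar\phi}$ in $S$, in increasing order. The min--max
principle gives $\mu_j\ge\nu_j$ for all $j$. Applied to
$\spn\{P_S\bar u_1,\dots,P_S\bar u_j\}$, it also gives $\mu_j=\nu_j+O(\delta^2)$ for $j\le n$.

For $i\le n$, let $y_i$ be the $L^2$-projection of $P_S\bar u_i$ onto
$S_i=\spn\{w_j:\nu_j=\nu_i\}$. We use the identity
$\mu_j(P_S\bar u_i,w_j)=\nu_i(\bar u_i,w_j)$, as in \cite[Lemma 6.4]{StrangFix} and
\cite{Dang}. It gives
\begin{equation}\label{strang}
\bar u_i-y_i=z_i+\sum_{j:\,\nu_j\ne\nu_i}\frac{\nu_i\,(z_i,w_j)}{\mu_j-\nu_i}\,w_j=O(\delta).
\end{equation}
If $\nu_i=\nu_{i'}$, then
$(y_i,y_{i'})=(P_S\bar u_i,P_S\bar u_{i'})-(P_S\bar u_i-y_i,P_S\bar u_{i'}-y_{i'})$.
Hence the $y_i$ are orthonormal up to $O(\delta^2)$ as well. Orthonormalizing within each
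$S_i$, we obtain an orthonormal basis $\tilde u_i=y_i+O(\delta^2)\in S_i$ of
$\spn\{w_1,\dots,w_n\}$.

In particular, the orthogonal projections onto this space and onto
$\spn\{\bar u_1,\dots,\bar u_n\}$ differ by $O(\delta)$. With \eqref{zi}, this implies
\[
Fz_i=O(\delta^2),\qquad(z_i,w_j)=O(\delta^2)\ \text{ for }j\le n,\qquad
Fw_j=O(\delta)\ \text{ for }j>n .
\]
If $\lambda_i\le0$ and $j>n$, then $\nu_i\le\sigma$ and $\mu_j-\nu_i\ge1$. So \eqref{strang}
gives, for $\lambda_i\le0$,
\begin{equation}\label{ritz}
\|\tilde u_i-\bar u_i\|_0\le(1+\sigma)\|z_i\|_0+O(\delta^2),\qquad
F(\tilde u_i-\bar u_i)=O(\delta^2).
\end{equation}

\emph{Step 2: comparison of densities.} Put
$\tilde\gamma=\sum_in_i\tilde u_i\otimes\tilde u_i\in\D(S)$. For $\lambda_i\le0$ we have
$\psi\bar u_i=[\psi,F]\bar u_i+F\psi\bar u_i$. Using \eqref{ritz}, \eqref{Z} and Lemma
\ref{lem:comm}, we get
\begin{equation}\label{part1}
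(\rho_{\tilde\gamma}-\bar\rho,\psi)
=2\sum_in_i\big([\psi,F]\bar u_i,\tilde u_i-\bar u_i\big)+O(\delta^3)
\le CH\delta\|\nabla\psi\|_0+O(\delta^3).
\end{equation}

Let $A_S=\sum_j\mu_jw_j\otimes w_j$, and let $\tilde A$ be obtained from it by replacing
$\mu_j$ with $\nu_j$ for $j\le n$. Then $A_S-\tilde A=O(\delta^2)$ and
$\tilde A\tilde u_i=\nu_i\tilde u_i$ for $i\le n$. The other eigenvalues of $\tilde A$ on $S$
are at least $\sigma+1$. Therefore $\tilde\gamma$ minimizes $\gamma'\mapsto\Tr\tilde A\gamma'$
over $\D(S)$. As noted after \eqref{energyK}, $\gamma$ minimizes
$\gamma'\mapsto\Tr(A_S+\psi)\gamma'$ over the same set. Since $\tilde\gamma-\gamma=o(1)$,
\begin{equation}\label{part2}
(\rho_\gamma-\rho_{\tilde\gamma},\psi)\le\Tr A_S(\tilde\gamma-\gamma)
\le\Tr(A_S-\tilde A)(\tilde\gamma-\gamma)=o(\delta^2).
\end{equation}
Adding \eqref{part1} and \eqref{part2} and using \eqref{lower}, we arrive at
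$\|\nabla\psi\|_0^2\le CH\delta\|\nabla\psi\|_0+o(\delta^2)$. This implies \eqref{goal}.
\end{proof}

\section{The application to the Kohn--Sham equation}
We now add a local exchange--correlation energy and consider
\[
\J_K(\gamma)=\E_K(\gamma)+\int_\Omega e_{\rm xc}(\rho_\gamma)\,dx .
\]
This functional is in general not convex, so a stability assumption is needed. We show that
the stability constant is the only new quantity in the convergence factor. The following
conditions are assumed in this section.
\begin{itemize}
\item[(a)] The function $v_{\rm xc}=e_{\rm xc}'$ is nonincreasing and $M$-Lipschitz on
$[0,\infty)$, with $|v_{\rm xc}|\le M/2$. An example is Dirac exchange with $v_{\rm xc}$ made
constant at very small and very large densities.
\item[(b)] The data satisfy \eqref{data}, with $M/2$ in place of $M$ in the bound for $v$.
\item[(c)] Every element of $\mathcal T_h$ has diameter at least $h^2$.
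\end{itemize}

Let $\bar\gamma$ solve the discrete Kohn--Sham equation with its lowest eigenvalues occupied.
This means that $\bar\gamma$, with density $\bar\rho$, is a ground state of the model of
Section 2 for the external potential $v+v_{\rm xc}(\bar\rho)$. That potential satisfies
\eqref{data}. Let $\E_K^{\rm fr}$ be the functional \eqref{energyK} of this frozen model, and
let $\bar\phi$, $T$, $A$, $F$ and $\delta(\cdot)$ refer to it. We assume that, for some
$\alpha,r\in(0,1]$,
\begin{equation}\label{stability}
\J_K(\gamma)-\J_K(\bar\gamma)\ge\alpha\big(\E_K^{\rm fr}(\gamma)-\E_K^{\rm fr}(\bar\gamma)\big)
\qquad\forall\gamma\in\mathcal U=\{\gamma\in\D(V_h):\|\gamma-\bar\gamma\|\le r\}.
\end{equation}
Thus exchange and correlation cancel at most the fraction $1-\alpha$ of the increase of the
frozen energy. No spectral gap appears in this condition. For $r=1$ the set $\mathcal U$ is
all of $\D(V_h)$.

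We modify Step 1 of Algorithm \ref{alg} as follows: $\gamma^{(\ell)}$ minimizes $\J_K$ over
$\D(V_{H,h}^{(\ell)})\cap\mathcal U$, and
$\varphi=\phi^{(\ell)}+v_{\rm xc}(\rho_{\gamma^{(\ell)}})$. For $r<1$, the restriction to
$\mathcal U$ selects the solution of the small problem near $\bar\gamma$.

\begin{theorem}\label{thm:ks}
Assume (a)--(c), \eqref{solver}, \eqref{stability} and $H\le H_0$. There is a constant $C_*$,
depending only on $M$, $p$ and the shape regularity, with the following property. If
\[
q:=C_*\big(\alpha^{-1/2}H+\theta\big)<1\qquad\text{and}\qquad C_*H\min\{H,\delta_1\}\le r,
\]
then the modified algorithm is well defined, and for all $\ell\ge1$,
\[
\delta_{\ell+1}\le q\,\delta_\ell,\qquad
\tfrac\alpha2\|\nabla(\phi^{(\ell)}-\bar\phi)\|_0^2
\le\J_K(\gamma^{(\ell)})-\J_K(\bar\gamma)\le C\delta_\ell^2 .
\]
\end{theorem}
\begin{proof}
For $\gamma\in\D(V_h)$ put $g_\gamma=v_{\rm xc}(\rho_\gamma)-v_{\rm xc}(\bar\rho)$ and
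$D(\gamma)=\E_K^{\rm fr}(\gamma)-\E_K^{\rm fr}(\bar\gamma)$. Then
\[
\J_K(\gamma)-\J_K(\bar\gamma)=D(\gamma)-R(\gamma),\qquad
R(\gamma)=\int_\Omega\int_{\bar\rho}^{\rho_\gamma}
\big(v_{\rm xc}(\bar\rho)-v_{\rm xc}(s)\big)\,ds\,dx,
\]
and condition (a) gives
\begin{equation}\label{bregman}
\frac1{2M}\|g_\gamma\|_0^2\le R(\gamma)\le\frac M2\|\rho_\gamma-\bar\rho\|_0^2 .
\end{equation}

Suppose inductively that $\delta_\ell\le\delta_1$. For $C_*$ large enough, the state
$\tilde\gamma$ given by Theorem \ref{thm:quasi} for the frozen model lies in $\mathcal U$.
So a minimizer $\gamma=\gamma^{(\ell)}$ exists, and
\[
\alpha D(\gamma)\le\J_K(\gamma)-\J_K(\bar\gamma)
\le\J_K(\tilde\gamma)-\J_K(\bar\gamma)\le D(\tilde\gamma)\le C\delta_\ell^2 .
\]
With \eqref{lower}, this proves the energy estimate. Since $R(\gamma)\le D(\gamma)$ by
\eqref{stability}, it also gives
\begin{equation}\label{kspot}
\|\nabla(\phi^{(\ell)}-\bar\phi)\|_0+\|g_\gamma\|_0\le C\alpha^{-1/2}\delta_\ell .
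\end{equation}

Next we show that $\|T\|_{L^2\to L^\infty}\le C$. Let $z$ be the solution of the continuous
problem with right-hand side $g$, so that $\|z\|_2\le C\|g\|_0$. The inverse estimate from
$L^6$ to $L^\infty$ and condition (c) give
\[
\|Tg\|_{L^\infty}\le\|I_hz\|_{L^\infty}+Ch^{-1}\|Tg-I_hz\|_1\le C\|z\|_2\le C\|g\|_0 .
\]
So the kernel of $T$ satisfies $\|T(x,\cdot)\|_0\le C$ for all $x$. As $F=TAF$ and
$\|AF\|\le\sigma+1$, we obtain
$\|[g_\gamma,F]\|_\HS\le2\|g_\gamma F\|_\HS\le C\|g_\gamma\|_0$.

Relative to the frozen model, Steps 2--4 use the potential $\phi^{(\ell)}+g_\gamma$, which is
bounded by $K+M\le2K$. Lemmas \ref{lem:step} and \ref{lem:comm} and estimate \eqref{kspot}
now yield $\delta_{\ell+1}\le C(H^2+\theta+\alpha^{-1/2}H)\delta_\ell\le q\delta_\ell$. This
closes the induction.
\end{proof}

\begin{remark}
Suppose that $\J_K(\gamma)-\J_K(\bar\gamma)\ge\beta\|\rho_\gamma-\bar\rho\|_0^2$ on
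$\mathcal U$ for some $\beta>0$. Then \eqref{bregman} gives \eqref{stability} with
$\alpha=2\beta/(2\beta+M)$. So \eqref{stability} holds, for some $\alpha$ and $r$, under the
usual assumption of quadratic growth at $\bar\gamma$. Whether $\alpha$ and $r$ stay bounded
below as the cell grows depends on the material, and is not proved here.
\end{remark}

\section{Concluding remarks}
For the reduced Hartree--Fock model at zero temperature, the safeguarded augmented subspace
method converges from any initial guess once $H$ and $\theta$ are below fixed thresholds. Its
factor is $O(H+\theta)$ at every step and $O(H^2+\theta)$ asymptotically, uniformly in the
size of the system and the spectral gap. Charge sloshing and the degeneracy at the Fermi
level therefore have to be dealt with only on the augmented subspace, whose dimension is
bounded independently of the fine mesh. We do not know whether the second order factor holds
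uniformly from the first step, or whether the safeguard can be dropped in the initial phase.

\begin{thebibliography}{99}
\bibitem{CLL} \'E. Canc\`es, S. Lahbabi and M. Lewin, Mean-field models for disordered
crystals, arXiv:1203.0402.
\bibitem{Dang} H. Dang, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for augmented
subspace method, arXiv:2106.00548.
\bibitem{GavinPolizzi} B. Gavin and E. Polizzi, Non-linear eigensolver-based alternative to
traditional SCF methods, J. Chem. Phys., 138 (2013), 194101.
\bibitem{HuXieXu} G. Hu, H. Xie and F. Xu, A multilevel correction adaptive finite element
method for Kohn--Sham equation, J. Comput. Phys., 355 (2018), 436--449.
\bibitem{HuXieXu2} G. Hu, H. Xie and F. Xu, On accelerating a multilevel correction adaptive
finite element method for Kohn--Sham equation, arXiv:2103.02824.
\bibitem{HuXieXuZhao} G. Hu, H. Xie, F. Xu and G. Zhao, A nonnested augmented subspace method
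for Kohn--Sham equation, arXiv:2404.19249.
\bibitem{Levitt} A. Levitt, Screening in the finite-temperature reduced Hartree--Fock model,
arXiv:1810.03342.
\bibitem{LinXie} Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue problems,
Math. Comp., 84 (2015), 71--88.
\bibitem{LiuWen} X. Liu, Z. Wen, X. Wang, M. Ulbrich and Y. Yuan, On the analysis of the
discretized Kohn--Sham density functional theory, arXiv:1402.5052.
\bibitem{MalqvistPeterseim} A. M{\aa}lqvist and D. Peterseim, Localization of elliptic
multiscale problems, Math. Comp., 83 (2014), 2583--2603.
\bibitem{Marzari} N. Marzari, D. Vanderbilt and M. C. Payne, Ensemble density-functional
theory for ab initio molecular dynamics of metals and finite-temperature insulators,
Phys. Rev. Lett., 79 (1997), 1337--1340.
\bibitem{NazarOrtner} F. Q. Nazar and C. Ortner, Locality of the Thomas--Fermi--von
Weizs\"acker equations, Arch. Ration. Mech. Anal., 224 (2017), 817--870.
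\bibitem{NitscheSchatz} J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz--Galerkin
methods, Math. Comp., 28 (1974), 937--958.
\bibitem{Schneider} R. Schneider, T. Rohwedder, A. Neelov and J. Blauert, Direct minimization
for calculating invariant subspaces in density functional computations of the electronic
structure, arXiv:0805.1190.
\bibitem{Simon} B. Simon, Trace Ideals and Their Applications, 2nd ed., AMS, Providence, 2005.
\bibitem{Solovej} J. P. Solovej, Universality in the Thomas--Fermi--von Weizs\"acker model of
atoms and molecules, Comm. Math. Phys., 129 (1990), 561--598.
\bibitem{StrangFix} G. Strang and G. J. Fix, An Analysis of the Finite Element Method,
Prentice-Hall, 1973.
\bibitem{XuXieZhang} F. Xu, H. Xie and N. Zhang, A parallel augmented subspace method for
eigenvalue problems, arXiv:1908.10251.
\bibitem{XuZhou} J. Xu and A. Zhou, A two-grid discretization scheme for eigenvalue problems,
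Math. Comp., 70 (2001), 17--25.
\end{thebibliography}
\end{document}
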